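# A Short Proof of the Tight Bound for the Homing On-line Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ausiello, Bonifaci and Laura proved that the best competitive ratio of a deterministic algorithm, with no limit on its running time, for the *homing* on-line asymmetric traveling salesman problem with triangle inequality is $\frac{3+\sqrt5}{2}$. We give simpler proofs of both halves of this theorem, in the same model and with no case analysis. The lower bound is a weighted sum of two inequalities. It is proved on one fixed infinite graph, where it holds even if an additive constant is allowed, and finite subgraphs approach the same ratio. The upper bound, for the same algorithm as before, follows by looking at the server at a single instant.

## 1 Introduction

The traveling salesman problem asks for a shortest tour through a given set of places. In its asymmetric version (ATSP), going from one place to another and coming back may take different amounts of time. In the on-line ATSP, or OL-ATSP, the places are revealed while the salesman, called the *server*, is already traveling. The *homing* variant asks the server to visit them all and be back at its starting point as early as possible. An algorithm is judged by its *competitive ratio*, which compares its completion time with that of an off-line server that knows the future.

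When distances are symmetric, the best deterministic ratio for the homing problem is 2 [1,3]. The main theorem of Ausiello, Bonifaci and Laura [2] is that without symmetry it becomes $1+\phi\simeq 2.618$, where $\phi$ is the golden ratio. Their paper also treats zealous algorithms and the nomadic variant, which we do not revisit. We know of no proof of the main theorem other than theirs.

Here we give a simpler one; Table 1 compares the two. Our lower bound takes place in a ski resort, with slow lifts from the base to every height and fast slopes down. We force the server to board a lift, say of length $h$ at time $t$. The adversary can then make the off-line cost about $\min\{t,h\}$ or about $\max\{t,h\}$, and the two resulting inequalities give the bound. For the upper bound we show that the algorithm begins its last tour by $\phi$ times the off-line cost. The order in which the off-line server visits the requests plays no role.

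| | **Proof in [2]** | **This proof** |
|---|---|---|
| Lower bound: space | for each $\epsilon$, a graph with two mirrored halves | one graph with two kinds of arcs |
| Lower bound: reductions by symmetry | two | none |
| Lower bound: cases | two | none |
| Lower bound: requests | two | three |
| Upper bound: cases | two, each split in two | none |
| Upper bound: off-line route | cut at a chosen request and reused | only its cost is used |

**Table 1.** The ingredients of the two proofs.

Several ideas come from earlier work. Releasing a request just after the server has entered a long one-way arc is the idea of [2], and so is the underlying balance between ratios of the form $1+r$ and $2+1/r$. The algorithm is SMARTSTART, due to Ascheuer, Krumke and Rambau [1], in the form and with the parameter used in [2]. Bounding the completion time by showing that the server is at the origin at a fixed multiple of the off-line cost is also a step in the analysis of the LAZY algorithm for open dial-a-ride in symmetric spaces [4,5]. Our contribution is the new space with its adversary, and the observation that this one step suffices for the whole analysis of SMARTSTART.

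Section 2 fixes the model. Section 3 proves the two bounds, using no outside result. Section 4 carries the upper bound over to approximate tours, and Section 5 concludes.

## 2 The model

We work in the model of [2]. A *space* is a set $M$ with an origin $O$ and a distance $d\ge 0$ that satisfies the triangle inequality and vanishes exactly on pairs of equal points. Symmetry is not assumed. Any two points $x,y$ are joined by a shortest path, that is, a map $f:[0,1]\to M$ with $f(0)=x$, $f(1)=y$ and $d(f(u),f(v))=(v-u)\,d(x,y)$ for $u\le v$.

The server starts at $O$ at time 0 and moves with speed at most 1. The input is a finite sequence $\sigma$ of requests $(t_i,x_i)$. Such a request is served when the server is at the point $x_i$ at some time not earlier than the release time $t_i$. The *completion time* is the first moment at which all requests have been served and the server is at $O$.

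All algorithms are deterministic. An on-line algorithm learns of a request when it is released, so adding a request with release time $t$ does not change the positions of its server up to and including time $t$. We write $Z^{\mathrm{OL}}(\sigma)$ for the completion time of an on-line algorithm OL and $Z^*(\sigma)$ for the off-line optimum, omitting $\sigma$ when it is clear. OL is *$c$-competitive* if $Z^{\mathrm{OL}}\le cZ^*$ on every input.

A strongly connected directed graph with positive integer arc lengths *induces* a space. Each arc becomes a one-way segment of its length, and $d(x,y)$ is the length of a shortest directed route from $x$ to $y$. Since the lengths are integers, shortest routes exist even if the graph is infinite. Concatenating routes gives the triangle inequality, and a shortest route traversed at constant speed gives the map $f$. As in [2], a server that has entered an arc may slow down or stop, but it can leave the arc only at its head.

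## 3 Homing OL-ATSP

In this section we prove first the lower bound and then the upper bound. The golden ratio $\phi=\frac{1+\sqrt5}{2}$ enters through the identities
$$1+2\phi=(1+\phi)\phi \qquad\text{and}\qquad 1+1/\phi=\phi .$$

Let $G$ be the directed graph with nodes $0,1,2,\dots$, origin $O=0$, and the following arcs:

- a *lift* $0\to k$ of length $k$, for every $k\ge1$;
- a *slope* $k\to j$ of length 1, for all $k>j\ge0$.

Slopes only lead down. Hence:

> $(*)$ To get from a node $j$ to a node $k>j$, a server must ride a whole lift of length at least $k$.

**Theorem 1.** *Let $c\ge1$ and $\beta\ge0$ be constants. If a deterministic on-line algorithm for homing* OL-ATSP *on the space induced by $G$ satisfies $Z^{\mathrm{OL}}\le cZ^*+\beta$ on every input, then $c\ge1+\phi$.*

*Proof.* Fix an integer $n\ge2$. At time $n$ the adversary requests the origin. Let $s\ge n$ be the time at which the on-line server serves this request. At time $s$ the adversary requests the node $x=\lceil s\rceil$. Call this input of two requests $\sigma$.

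The server is at the origin at time $s$. By $(*)$, on input $\sigma$ it boards a lift of some length $h\ge x$ at some time $t\ge s$. Put
$$a=\min\{t,h\},\qquad b=\max\{t,h\},$$
so that $a+b=t+h$ and $a\ge s\ge n$. The on-line server cannot finish before time $t+h$. The off-line server can take the lift to $x$ at time 0, arrive at time $x\ge s$, and take the slope to the origin, finishing at time $x+1\le s+2$. Thus
$$Z^{\mathrm{OL}}(\sigma)\ge a+b,\qquad Z^*(\sigma)\le a+2. \tag{1}$$

Let $\sigma'$ be $\sigma$ followed by a request at time $t+1$ for the node $y=\lfloor b\rfloor+1$. Note that $y>b\ge h\ge x$. When this request appears, the on-line server is still on its lift, because $h\ge2$. It reaches node $h$ no earlier than time $t+h$, and by $(*)$ it must then ride another lift, of length at least $y$. The off-line server can go straight to $y$ and stay there until time $b+1$, when all three requests have been released. It then takes the slopes $y\to x\to 0$. Thus
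$$Z^{\mathrm{OL}}(\sigma')\ge a+2b,\qquad Z^*(\sigma')\le b+3. \tag{2}$$

With $C=3c+\beta$, the hypothesis turns (1) and (2) into
$$a+b\le ca+C,\qquad a+2b\le cb+C.$$
Adding $\phi$ times the second inequality to the first gives
$$(1+\phi)(a+\phi b)\le c\,(a+\phi b)+(1+\phi)C.$$
Since $a+\phi b\ge n$, we get $1+\phi\le c+(1+\phi)C/n$, and $n$ was arbitrary. □

*Remark.* The graphs of [2] are finite, and the proof above gives the bound for finite graphs too. Restrict $G$ to the nodes $0,\dots,9n+4$, and consider a $c$-competitive algorithm on this graph, with $c\le3$. The first request alone has off-line cost $n$, so $s\le 3n$ and $x\le3n$. Next, $b\le Z^{\mathrm{OL}}(\sigma)\le3(x+1)$, so $y\le9n+4$. All requested nodes therefore exist, and the proof applies with $\beta=0$. It yields $c\ge(1+\phi)(1-9/n)$.

We now turn to the algorithm of [1,2], which works in any space. Let $T(t)$ be a shortest tour from $O$ to $O$ through the requests that are pending (released and unserved) at time $t$, and let $|T(t)|$ be its length.

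**Algorithm** SMARTSTART($\alpha$)
The server stays at the origin until the first time $t$ at which some request is pending and $t\ge\alpha|T(t)|$. It then travels along $T(t)$ at unit speed, paying no attention to new requests. On its return it applies the same rule again.

**Theorem 2.** *On every space,* SMARTSTART($\phi$) *is $(1+\phi)$-competitive for homing* OL-ATSP.

*Proof.* The off-line server visits every request after its release and is home at time $Z^*$. So all release times are at most $Z^*$, and $|T(t)|\le Z^*$ for all $t$.

A tour that starts at time $Z^*$ or later leaves no request unserved. Hence every tour but the last starts at a time $t<Z^*$, and by the starting rule it ends by time
$$t+t/\phi=\phi t<\phi Z^*.$$
It follows that the last tour starts by time $\phi Z^*$. Indeed, if it has not started earlier, then at time $t=\phi Z^*$ the server is at the origin and the condition $t\ge\phi|T(t)|$ holds. The last tour has length at most $Z^*$, so it ends by time $(1+\phi)Z^*$. □

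Theorems 1 and 2 together show that the optimal deterministic competitive ratio is $1+\phi=\frac{3+\sqrt5}{2}$.

## 4 Polynomial time algorithms

Computing $T(t)$ is NP-hard. Following [2], one may instead obtain $T(t)$ from a $\rho$-approximation algorithm for the ATSP, called whenever the set of pending requests changes. Then $|T(t)|\le\rho Z^*$.

Choose $\alpha>0$ with $1+1/\alpha=\alpha\rho$, and repeat the proof of Theorem 2. Every tour but the last ends before time $(1+1/\alpha)Z^*=\alpha\rho Z^*$, and at that time the starting condition holds. So the last tour ends by time $(\alpha\rho+\rho)Z^*$, and the competitive ratio is at most
$$\alpha\rho+\rho=\frac{1+2\rho+\sqrt{1+4\rho}}{2}.$$
This expression appears in [2]; the argument just given proves it for every $\rho\ge1$.

## 5 Conclusions

We have reproved the tight bound for the homing OL-ATSP. Two choices shorten the lower bound. A first request at the origin tells the adversary where the server is, which removes the need for a mirrored space. A graph that looks alike at all large scales then lets the adversary start from whatever time the server arrives. The upper bound is shorter because it examines the server at time $\phi Z^*$ rather than at the last release time.

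Like the proof in [2], our lower bound needs a deterministic algorithm and arcs on which the server cannot turn back. It does not determine the best ratio for randomized algorithms, or for spaces in which $d(x,y)/d(y,x)$ is bounded by a given constant.

## References

1. N. Ascheuer, S. O. Krumke, and J. Rambau. Online dial-a-ride problems: Minimizing the completion time. In *Proc. 17th Symp. on Theoretical Aspects of Computer Science*, volume 1770 of *Lecture Notes in Computer Science*, pages 639–650. Springer-Verlag, 2000.
2. G. Ausiello, V. Bonifaci, and L. Laura. The on-line asymmetric traveling salesman problem. *Journal of Discrete Algorithms*, 6(2):290–298, 2008. Preliminary version in *Proc. 9th Workshop on Algorithms and Data Structures*, pages 306–317, 2005.
3. G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie, and M. Talamo. Algorithms for the on-line travelling salesman. *Algorithmica*, 29(4):560–581, 2001.
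4. J. Baligács, Y. Disser, N. Mosis, and D. Weckbecker. An improved algorithm for open online dial-a-ride. In *Proc. Workshop on Approximation and Online Algorithms*, 2022. arXiv:2210.13854.
5. J. Baligács, Y. Disser, F. Soheil, and D. Weckbecker. Tight analysis of the lazy algorithm for open online dial-a-ride. arXiv:2210.13850, 2022.
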